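# STRONG CONVERGENCE THEOREMS FOR INDEFINITE QUADRATIC MINIMIZATION WITH COUNTABLE CONSTRAINTS AND POSITIVE ESSENTIAL SPECTRUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quadratic minimization over the common fixed points of countably many nonexpansive mappings in a real Hilbert space. The self-adjoint operator may be indefinite: only its essential spectrum has to lie in $(0,\infty)$. For almost every linear term, in a finite-dimensional sense, every bounded sequence generated by the iteration of Kirihara, Kurokawa and Takahashi converges strongly to a stationary point. The spectral condition is necessary for this conclusion. We also give a finite-dimensional correction of the iteration which converges strongly to the global minimizer, provided that this minimizer exists, is unique and has a known bound.

*2020 Mathematics Subject Classification.* 47H09, 47J25, 90C20, 90C26.

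*Key words and phrases.* Indefinite quadratic minimization, nonexpansive mapping, W-mapping, essential spectrum.

## 1. Introduction

Let $H\ne\{0\}$ be a real Hilbert space, and let $T_1,T_2,\dots$ be nonexpansive mappings on $H$ whose set $C$ of common fixed points is nonempty. Given a bounded self-adjoint operator $A$ and $u\in H$, we are concerned with the problem

$$\min\Big\{\frac12\langle Ax,x\rangle-\langle u,x\rangle : x\in C\Big\}.\tag{P}$$

For strongly positive $A$ and finitely many mappings, (P) was solved iteratively by Yamada, Ogura, Yamashita and Sakaniwa [20]. Kirihara, Kurokawa and Takahashi [10] treated countably many mappings by means of the W-mappings $W_n$ and the scheme

$$x_{n+1}=\beta_nu+(I-\beta_nA)W_nx_n.\tag{1.1}$$

They proved strong convergence to the solution when $A$ is strongly positive, $\beta_n\to0$, $\sum\beta_n=\infty$ and $\sum|\beta_{n+1}-\beta_n|<\infty$.

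Scheme (1.1) is a case of Yamada's hybrid steepest descent method [19] for strongly monotone Lipschitz operators. The last condition on $\{\beta_n\}$ is known to be superfluous for averaged mappings; see Suzuki [16], and Aoyama and Kimura [1] for the reduction to Halpern's method. Without strong monotonicity, Ogura and Yamada [13] treated paramonotone operators in finite dimensions. For convex bilevel problems, Latafat, Themelis, Villa and Patrinos [11] proved convergence to a bounded solution set in finite dimensions. Boţ, Chenchene, Csetnek and Hulett [5] proved weak convergence in Hilbert space under growth conditions on the inner function. All these results use convexity or monotonicity. Nonconvex simple bilevel problems have also been considered, for instance in [12]. However, we know of no published theorem that gives norm convergence of (1.1) for an indefinite $A$ and general nonexpansive constraints.

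In this paper we replace strong positivity by

$$\sigma_{\rm ess}(A)\subset(0,\infty).\tag{1.2}$$

Equivalently, $A$ is a compact perturbation of a strongly positive operator, so that $\langle Ax,x\rangle$ is a Legendre form in the sense of Hestenes [9]. Every symmetric matrix satisfies (1.2). The eigenvectors of $A$ with nonpositive eigenvalues span a finite-dimensional space $E$. Assuming $\beta_n\to0$ and $\sum\beta_n=\infty$, we prove the following.

1. Every bounded sequence generated by (1.1) is relatively compact in norm. It converges strongly to a stationary point of (P) unless $u$ belongs to an exceptional set, which is Lebesgue null in every translate of $E$. Boundedness is automatic if $E=\{0\}$ or if one $T_i$ has bounded range (Theorem 4.1).
2. Suppose that (P) has a unique solution and that a bound for its component in $E$ is known. With small enough steps and explicit vectors $u_n\in u+E$ in place of $u$, scheme (1.1) converges strongly to this global minimizer (Theorems 4.2 and 5.2).
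3. The almost everywhere convergence in the first statement fails for every $A$ that violates (1.2), whichever finite-dimensional $E$ is used (Theorem 5.1).

If $A$ is strongly positive, then $E=\{0\}$, the exceptional set is empty, and we recover the theorem of [10]. No compactness, error bound or Łojasiewicz inequality is imposed on the constraints. The first two statements are proved for a class of nonquadratic objectives as well.

The key step is the compactness argument in Step 2 of the proof of Theorem 4.1. Several other ingredients adapt known ideas. The use of limit curves and noncritical values comes from stochastic approximation [4]. Lipschitz parametrization for generic linear perturbations appears in Drusvyatskiy and Lewis [7]. Searching only in the nonconvex directions is classical; see Vavasis [18]. Our search rule is a lower-envelope rule in the manner of Piyavskii [14] and Breiman and Cutler [6].

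## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $F(T)$ for the fixed point set of $T$, and $P_D$ for the metric projection onto a nonempty closed convex set $D$. Finite sets are regarded as countable. If $x_k\rightharpoonup r$, then

$$\|x_k-c\|^2-\|x_k-r\|^2\to\|r-c\|^2\quad\text{for every }c\in H.\tag{2.1}$$

We use the following standard facts; see [3] for the first two.

- If $T$ is nonexpansive, $x_k\rightharpoonup r$ and $x_k-Tx_k\to0$, then $Tr=r$ (demiclosedness).
- If $\nabla\varphi$ is $\Lambda$-Lipschitz and $0\le\beta\le1/\Lambda$, then $\varphi(y-\beta\nabla\varphi(y))\le\varphi(y)-\frac\beta2\|\nabla\varphi(y)\|^2$ (descent inequality).
- A Lipschitz curve in $H$ is differentiable almost everywhere and is the integral of its derivative.
- A relatively compact sequence with $x_{n+1}-x_n\to0$ has a connected set of cluster points.

**Lemma 2.1** (see [2]). *Let $a_n\ge0$, $\theta_n\in[0,1]$, $\sum\theta_n=\infty$ and $\limsup\eta_n\le0$. If $a_{n+1}\le(1-\theta_n)a_n+\theta_n\eta_n$ for all $n$, then $a_n\to0$.*

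**Lemma 2.2** (area formula [8]). *If $\Phi:\mathbb R^d\to\mathbb R^d$ is Lipschitz and $B$ is a ball, then*

$$\int_{\mathbb R^d}\#\big(B\cap\Phi^{-1}(e)\big)\,de=\int_B|\det D\Phi|<\infty.$$

*In particular, $\Phi^{-1}(e)$ is countable for almost every $e$.*

## 3. Operators with positive essential spectrum and W-mappings

Let $E$ be a finite-dimensional subspace of $H$ and put $P=P_E$. We say that a differentiable function $g:H\to\mathbb R$ satisfies *condition* (H) if there are $L\ge0$ and $\gamma,\kappa>0$ such that $\nabla g$ is $L$-Lipschitz and

$$\langle\nabla g(x)-\nabla g(y),x-y\rangle\ge\gamma\|x-y\|^2-\kappa\|P(x-y)\|^2\tag{H}$$

for all $x,y\in H$. In this case $g+\frac\kappa2\|P\cdot\|^2$ is $\gamma$-strongly convex, and $\gamma\le L+\kappa$. Since $P$ has finite rank, $g$ is weakly sequentially lower semicontinuous.

**Lemma 3.1.** *Let $A$ be bounded and self-adjoint and satisfy (1.2). Let $E$ be the span of its eigenvectors with nonpositive eigenvalues. Then $\dim E<\infty$, and $g(x)=\frac12\langle Ax,x\rangle$ satisfies* (H).

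*Proof.* The essential spectrum is closed. Hence, for some $\varepsilon>0$, the spectrum in $(-\infty,\varepsilon]$ consists of finitely many eigenvalues of finite multiplicity. So $\dim E<\infty$, and $A\ge\gamma I$ on the invariant subspace $E^\perp$ for some $\gamma>0$. Take $L=\|A\|$ and $\kappa=\gamma+\|A\|$. □

We say that a property holds for *$E$-almost every* $u\in H$ if, for **every** $u_0\in H$, it holds at $u=u_0+e$ for Lebesgue almost every $e\in E$. For $E=\{0\}$ this means that it holds for every $u$.

For a nonempty closed convex set $C$, the set of *stationary points* of $g-\langle u,\cdot\rangle$ on $C$ is

$$\Sigma(u)=\{z\in C:\langle\nabla g(z)-u,c-z\rangle\ge0\text{ for all }c\in C\}.$$

It contains every minimizer.

**Lemma 3.2.** *Let $g$ satisfy* (H). *For $E$-almost every $u$, the set $\Sigma(u)$ is countable and $g-\langle u,\cdot\rangle$ has at most one minimizer on $C$.*

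*Proof.* For $w\in H$, let $J(w)$ be the unique minimizer on $C$ of $g+\frac\kappa2\|P\cdot\|^2-\langle w,\cdot\rangle$. A point $z\in C$ equals $J(w)$ exactly when

$$\langle\nabla g(z)+\kappa Pz-w,c-z\rangle\ge0\quad\text{for all }c\in C.$$

Adding two such inequalities and using (H), we see that $J$ is $1/\gamma$-Lipschitz. Moreover,

$$z\in\Sigma(u)\iff z=J(u+\kappa Pz).\tag{3.1}$$

This settles the case $E=\{0\}$.

Otherwise, fix $u_0$ and define a Lipschitz mapping $\Phi:E\to E$ by $\Phi(w)=w-\kappa PJ(u_0+w)$. If $e\in E$ and $z\in\Sigma(u_0+e)$, then $w=e+\kappa Pz$ satisfies $z=J(u_0+w)$ and $\Phi(w)=e$. Thus $\Sigma(u_0+e)\subset J(u_0+\Phi^{-1}(e))$, and Lemma 2.2 gives the first assertion.

The function $h(e)=\inf_{x\in C}\{g(x)-\langle u_0+e,x\rangle\}$ is concave on $E$. The convex set $\{h>-\infty\}$ has a null boundary, and $h$ is differentiable almost everywhere in its interior. If the infimum at $e$ is attained at $z$, then $h(e)$ is finite and $-Pz$ is a supergradient of $h$ at $e$. So, for almost every $e$, all minimizers have the same projection onto $E$. By (3.1), they coincide. □

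From now on, $T_1,T_2,\dots$ are nonexpansive mappings on $H$ with $C=\bigcap_iF(T_i)\neq\emptyset$, and $0<\alpha_i\le b<1$. Takahashi's W-mappings [17] are given by

$$U_{n,n+1}=I,\qquad U_{n,k}=\alpha_kT_kU_{n,k+1}+(1-\alpha_k)I\quad(k=n,\dots,1),\qquad W_n=U_{n,1}.$$

Each $U_{n,k}$ is nonexpansive and fixes the common fixed points of $T_1,\dots,T_n$.

**Lemma 3.3** ([15]). *The limit $Wx=\lim_nW_nx$ exists for every $x\in H$, and $F(W)=C$.*

**Lemma 3.4.** *If $\{x_n\}$ is bounded and $x_{n+1}-W_nx_n\to0$, then $x_{n+1}-x_n\to0$ and all weak cluster points of $\{x_n\}$ lie in $C$.*

*Proof.* Fix $z\in C$. The recursion for $U_{n,k}$ gives

$$\|W_{n+1}x-W_nx\|\le\alpha_1\cdots\alpha_{n+1}\|T_{n+1}x-x\|\le2b^{n+1}\|x-z\|.$$

Hence $W_n\to W$ uniformly on bounded sets, and $x_{n+1}-Wx_n\to0$. Put $r_n=\|x_n-Wx_n\|$. Since $W$ is nonexpansive,

$$r_{n+1}\le\|x_{n+1}-Wx_n\|+\|x_{n+1}-x_n\|\le r_n+o(1).$$

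From $W_n=\alpha_1T_1U_{n,2}+(1-\alpha_1)I$ we obtain

$$\|W_nx-z\|^2\le\|x-z\|^2-\frac{1-\alpha_1}{\alpha_1}\|x-W_nx\|^2.$$

Therefore $(1-b)r_n^2\le\|x_n-z\|^2-\|x_{n+1}-z\|^2+o(1)$. For fixed $k$, summing $k$ consecutive inequalities yields

$$(1-b)k\limsup_nr_{n+k}^2\le\sup_n\|x_n-z\|^2.$$

As $k$ is arbitrary, $r_n\to0$. Thus $x_{n+1}-x_n\to0$, and demiclosedness and Lemma 3.3 complete the proof. □

## 4. Main theorems

Let $g$ satisfy (H), let $u\in H$, and put $f=g-\langle u,\cdot\rangle$. We consider the minimization of $f$ over $C$. By Lemma 3.1, this includes (P) under (1.2). The step sizes satisfy

$$\beta_n\ge0,\qquad\beta_n\to0,\qquad\sum_{n=1}^\infty\beta_n=\infty.\tag{4.1}$$

**Theorem 4.1.** *Let $g$ satisfy* (H), *let $T_i$, $\alpha_i$ and $W_n$ be as in Section 3, and assume (4.1). Let $x_1\in H$ and*

$$x_{n+1}=\beta_nu+(I-\beta_n\nabla g)W_nx_n.$$

1. *If $E=\{0\}$, or if some $T_i$ has bounded range, then $\{x_n\}$ is bounded.*
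2. *If $\{x_n\}$ is bounded, then it is relatively compact in norm and its cluster points lie in $C$.*
3. *If $\{x_n\}$ is bounded and $\Sigma(u)$ is countable, then $\{x_n\}$ converges strongly to a point of $\Sigma(u)$.*

*In particular, for $E$-almost every $u$, every bounded sequence generated in this way converges strongly to a stationary point. The exceptional set depends only on $g$ and $C$.*

*Proof.* Put $G=\nabla f$ and $y_n=W_nx_n$, so that $x_{n+1}=y_n-\beta_nGy_n$.

**Step 1: boundedness.** Fix $z\in C$. If $E=\{0\}$, then $G$ is $\gamma$-strongly monotone. For large $n$, the mapping $I-\beta_nG$ has Lipschitz constant at most $(1-2\gamma\beta_n+L^2\beta_n^2)^{1/2}\le1-\gamma\beta_n/2$. Hence

$$\|x_{n+1}-z\|\le(1-\gamma\beta_n/2)\|x_n-z\|+\beta_n\|Gz\|\le\max\{\|x_n-z\|,2\|Gz\|/\gamma\}.$$

Next suppose that $\|T_ix-z\|\le R$ for all $x$, and put $a=\alpha_1\cdots\alpha_i$. The recursion for $U_{n,k}$ gives $\|W_nx-z\|\le(1-a)\|x-z\|+aR$ for $n\ge i$. Thus

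$$\|x_{n+1}-z\|\le(1+L\beta_n)\big((1-a)\|x_n-z\|+aR\big)+\beta_n\|Gz\|.$$

Since $\beta_n\to0$, assertion (1) follows.

**Step 2: compactness.** Assume from now on that $\{x_n\}$ is bounded. Put $K=\sup_n\|Gy_n\|$ and $t_n=\sum_{i<n}\beta_i$. By Lemma 3.4, we have $x_{n+1}-x_n\to0$ and $x_n-y_n\to0$, and the bounded set $\Omega$ of weak cluster points lies in $C$. For $c\in C$,

$$\|x_{n+1}-c\|\le\|x_n-c\|+K\beta_n.\tag{4.2}$$

The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ also gives

$$\begin{aligned}\|x_{n+1}-c\|^2&\le\|x_n-c\|^2-2\beta_n\langle Gy_n,x_{n+1}-c\rangle\\&=\|x_n-c\|^2-2\beta_n\big(\langle Gx_n,x_n-c\rangle+\varepsilon_n(c)\big),\end{aligned}\tag{4.3}$$

where $\varepsilon_n(c)\to0$ for each fixed $c$. By the first line of (4.3), there is $M>0$ such that

$$\|Gc\|\le M,\qquad\|x_m-c\|^2\le\|x_n-c\|^2+M(t_m-t_n)\qquad(c\in\Omega,\ n\le m).\tag{4.4}$$

Let $\delta$ be the supremum of $\lim_k\|x_{m_k}-q\|^2$ over all subsequences such that $x_{m_k}\rightharpoonup q$ and this limit exists. Assertion (2) will follow once we show that $\delta=0$.

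Fix $\tau>0$, and choose such a subsequence with $\lim_k\|x_{m_k}-q\|^2\ge\delta-\tau^2$. By (4.1), for large $k$ there are $n_k<m_k$ with $n_k\to\infty$ and $t_{m_k}-t_{n_k}\to\tau$. Passing to a subsequence, we may assume that $x_{n_k}\rightharpoonup p$. Then $\limsup_k\|x_{n_k}-p\|^2\le\delta$.

Take any indices $j_k\in[n_k,m_k]$. Consider any subsequence along which $x_{j_k}\rightharpoonup r$ and $e=\lim_k\|x_{j_k}-r\|^2$ exists. By (2.1) and (4.4), first with $c=r$ and then with $c=p$,

$$\delta-\tau^2\le\liminf_k\|x_{m_k}-r\|^2\le e+M\tau,$$

$$e+\|r-p\|^2=\lim_k\|x_{j_k}-p\|^2\le\delta+M\tau.$$

With $\eta=\tau^2+2M\tau$, these give $e\ge\delta-\eta$ and $\|r-p\|^2\le\eta$. Since $Px_{j_k}\to Pr$, condition (H) yields

$$\begin{aligned}\liminf_k\langle Gx_{j_k},x_{j_k}-p\rangle&\ge\gamma e-\kappa\|P(r-p)\|^2+\langle Gp,r-p\rangle\\&\ge\gamma(\delta-\eta)-\kappa\eta-M\sqrt\eta=:\theta(\tau).\end{aligned}$$

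The indices and the subsequence were arbitrary, so

$$\liminf_k\min_{n_k\le j\le m_k}\langle Gx_j,x_j-p\rangle\ge\theta(\tau).$$

Now sum (4.3) with $c=p$ over $n_k\le n<m_k$. Using (2.1) again, we obtain

$$\delta-\tau^2\le\liminf_k\|x_{m_k}-p\|^2\le\delta-2\tau\theta(\tau).$$

Thus $\theta(\tau)\le\tau/2$. Letting $\tau\downarrow0$ gives $\gamma\delta\le0$. This proves (2), and $\Omega$ is the compact set of strong cluster points.

**Step 3: descent from a nonstationary cluster point.** Suppose that $n_k\to\infty$ and $x_{n_k}\to p_0\notin\Sigma(u)$. For $t\ge0$, put

$$\nu_k(t)=\min\{n\ge n_k:t_n-t_{n_k}\ge t\}.$$

Then $t_{\nu_k(t)}-t_{n_k}\to t$. We claim that, along a subsequence,

$$\lim_kf(x_{\nu_k(t)})<f(p_0)\quad\text{for every rational }t>0.\tag{4.5}$$

By Step 2 and a diagonal argument, we may assume that $x_{\nu_k(t)}\to p(t)\in\Omega$ for all rational $t\ge0$. For rational $s<t$, inequality (4.2) with $c=p(s)$ gives

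$$\limsup_k\max_{\nu_k(s)\le n\le\nu_k(t)}\|x_n-p(s)\|\le K(t-s).\tag{4.6}$$

So $p$ extends to a Lipschitz curve $p:[0,\infty)\to\Omega$ with $p(0)=p_0$.

Fix $c\in C$. The function $x\mapsto\langle Gx,x-c\rangle$ is Lipschitz on bounded sets. Summing (4.3) and using (4.6), we get

$$\|p(t)-c\|^2\le\|p(s)-c\|^2-2(t-s)\langle Gp(s),p(s)-c\rangle+K_c(t-s)^2,$$

where $K_c$ is independent of $s$ and $t$. By continuity, this holds for all real $0\le s<t$. Hence, at each $s>0$ where $p$ is differentiable,

$$\langle p'(s)+Gp(s),c-p(s)\rangle\ge0\quad\text{for all }c\in C.\tag{4.7}$$

Take $c=p(s\pm h)$, divide by $h$ and let $h\downarrow0$. This gives $\langle p'(s)+Gp(s),p'(s)\rangle=0$, and therefore

$$f(p(t))=f(p_0)-\int_0^t\|p'(s)\|^2\,ds.$$

If the integral vanished for some $t>0$, then $p$ would be constant on $[0,t]$, and (4.7) would give $p_0\in\Sigma(u)$. This proves (4.5).

**Step 4: convergence.** Let $\Sigma(u)$ be countable, and suppose that $\{f(x_n)\}$ does not converge. Choose $a\notin f(\Sigma(u))$ with

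$$\liminf_nf(x_n)<a<a':=\limsup_nf(x_n).$$

Choose $m_k\to\infty$ with $f(x_{m_k})\to a'$. For large $k$, let $n_k$ be the last index before $m_k$ with $f(x_{n_k})\le a$. Then $n_k\to\infty$, and $f(x_n)>a$ for $n_k<n\le m_k$. Since $x_{n+1}-x_n\to0$, we may assume that $x_{n_k}\to p_0\in C$ with $f(p_0)=a$. In particular, $p_0\notin\Sigma(u)$.

We have $\liminf_k(t_{m_k}-t_{n_k})>0$. Otherwise (4.2) would give $x_{m_k}\to p_0$ along a subsequence, and then $a'=a$. Thus, for a small rational $t>0$ and all large $k$, we have $n_k<\nu_k(t)\le m_k$. Consequently $f(x_{\nu_k(t)})>a$, which contradicts (4.5).

So $\{f(x_n)\}$ converges. Now (4.5) cannot hold for any cluster point $p_0$, and hence $\Omega\subset\Sigma(u)$. Being connected and countable, $\Omega$ is a single point. This proves (3), and the last assertion follows from Lemma 3.2. □

The limit in Theorem 4.1 need not be a global minimizer. To find one, we put

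$$f_v(x)=f(x)+\frac\kappa2\|Px-v\|^2\qquad(v\in E).$$

This function is $\gamma$-strongly convex, and its gradient is $(L+\kappa)$-Lipschitz. Assume that $\beta_n\le1/(L+\kappa)$ for all $n$. By (4.1), we can choose $1=N_1<N_2<\cdots$ such that

$$q_j:=\prod_{N_j\le n<N_{j+1}}(1-\gamma\beta_n)<1,\qquad q_j\to0.$$

For $N_j\le n<N_{j+1}$, put

$$\rho_n=\frac{\gamma\beta_n}{1-q_j}\prod_{n<i<N_{j+1}}(1-\gamma\beta_i).$$

These weights are nonnegative, and their sum over each block is $1$.

Let $Q\subset E$ be compact, and let $x_1\in H$ and $v_1\in Q$. For $j=1,2,\dots$, compute

$$x_{n+1}=(I-\beta_n\nabla f_{v_j})W_nx_n\qquad(N_j\le n<N_{j+1}),\tag{4.8}$$

$$s_j=\sum_{N_j\le n<N_{j+1}}\rho_nf_{v_j}(x_{n+1}),\qquad\ell_j=s_j-\frac{\gamma q_j}{2(1-q_j)^2}\|x_{N_{j+1}}-x_{N_j}\|^2,$$

and let $v_{j+1}\in Q$ attain

$$\mu_j=\min_{v\in Q}\ \max_{i\le j}\Big\{\ell_i-\frac\kappa2\|v-v_i\|^2\Big\}.\tag{4.9}$$

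Each step uses one evaluation of $W_n$. Problem (4.9) is finite-dimensional and does not involve the mappings $T_i$.

**Theorem 4.2.** *Let $g$ satisfy* (H), *let $T_i$, $\alpha_i$ and $W_n$ be as in Section 3, and assume (4.1) with $\beta_n\le1/(L+\kappa)$. Suppose that $f$ attains its minimum $\mu$ on $C$ at a point $z_0$ with $Pz_0\in Q$. Then the process (4.8)–(4.9) has the following properties.*

1. *The sequence $\{\mu_j\}$ is nondecreasing and converges to $\mu$.*
2. *The sequence $\{x_{N_j}\}$ is relatively compact in norm, and all its cluster points are global minimizers of $f$ on $C$.*
3. *If $z_0$ is the only global minimizer, then $v_j\to Pz_0$ and the whole sequence $\{x_n\}$ converges strongly to $z_0$.*

*Proof.* Let $c\in C$ and $N_j\le n<N_{j+1}$, and write $\varphi=f_{v_j}$ and $y=W_nx_n$. Strong convexity and the descent inequality give

$$\langle\nabla\varphi(y),y-c\rangle\ge\varphi(y)-\varphi(c)+\frac\gamma2\|y-c\|^2,\qquad\beta_n\|\nabla\varphi(y)\|^2\le2\big(\varphi(y)-\varphi(x_{n+1})\big).$$

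Expanding $\|y-\beta_n\nabla\varphi(y)-c\|^2$ and using $\|y-c\|\le\|x_n-c\|$, we obtain

$$\|x_{n+1}-c\|^2\le(1-\gamma\beta_n)\|x_n-c\|^2+2\beta_n\big(f_{v_j}(c)-f_{v_j}(x_{n+1})\big).\tag{4.10}$$

By strong convexity, the last difference is at most $\max_{v\in Q}\|\nabla f_v(c)\|^2/(2\gamma)$. So $\{x_n\}$ is bounded, and $x_{n+1}-W_nx_n\to0$. By Lemma 3.4, its weak cluster points lie in $C$. Weak lower semicontinuity then gives

$$\liminf_nf(x_n)\ge\mu.\tag{4.11}$$

In particular, $\liminf_js_j\ge\mu$. Also $s_j-\ell_j\to0$, because $q_j\to0$.

Iterating (4.10) over the $j$-th block yields

$$\|x_{N_{j+1}}-c\|^2-q_j\|x_{N_j}-c\|^2\le\frac{2(1-q_j)}\gamma\big(f_{v_j}(c)-s_j\big).\tag{4.12}$$

Completing the square shows that the left side is at least $-\frac{q_j}{1-q_j}\|x_{N_{j+1}}-x_{N_j}\|^2$. Hence $\ell_j\le f_{v_j}(c)$ for every $c\in C$. With $c=z_0$, this reads

$$\ell_j-\frac\kappa2\|Pz_0-v_j\|^2\le\mu.$$

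Since $Pz_0\in Q$, we conclude that

$$\ell_i-\frac\kappa2\|v_j-v_i\|^2\le\mu_{j-1}\le\mu\qquad(i<j).\tag{4.13}$$

Let $\varepsilon>0$. By (4.13), the points $v_i$ whose indices satisfy $\ell_i>\mu+\varepsilon$ have mutual distances greater than $\sqrt{2\varepsilon/\kappa}$. As $Q$ is compact, there are only finitely many such indices. Therefore $\ell_j\to\mu$ and $s_j\to\mu$.

The sequence $\{\mu_j\}$ is nondecreasing by definition. Applying (4.13) to consecutive terms of a convergent subsequence of $\{v_j\}$ proves (1).

Next, take any subsequence of the indices $j$, and refine it so that $v_j\to v$. In the $j$-th block choose $n(j)$ with $f_{v_j}(x_{n(j)+1})\le s_j$. After a further refinement, $x_{n(j)+1}\rightharpoonup z\in C$, and so

$$f(z)+\frac\kappa2\|Pz-v\|^2\le\mu.$$

Thus $z$ is a global minimizer and $Pz=v$. It follows that $f_{v_j}(z)-s_j\to0$. Now (4.12) with $c=z$ gives $x_{N_{j+1}}\to z$ along this subsequence, which proves (2).

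If $z_0$ is the only minimizer, the same argument shows that $v_j\to Pz_0$, and hence $f_{v_j}(z_0)\to\mu$. By (4.11) and $f_{v_j}\ge f$, Lemma 2.1 applies to (4.10) with $c=z_0$. This proves (3). □

**Remark.** Suppose that $Q$ lies in a ball of radius $R$, and let $d=\dim E$. The separation obtained from (4.13) and a comparison of volumes show that at most $(1+R\sqrt{2\kappa/\varepsilon})^d$ blocks have $\ell_j>\mu+\varepsilon$. This bound is independent of the constraints and of $\dim H$. It is not a rate for $\|x_n-z_0\|$, and (4.9) may be expensive when $d$ is large.

## 5. Applications

We return to (P). First we determine exactly which operators give almost everywhere convergence of (1.1).

**Theorem 5.1.** *Let $A$ be bounded and self-adjoint. Fix $0<\alpha_i\le b<1$ and $\{\beta_n\}$ satisfying (4.1). The following are equivalent.*

1. *$\sigma_{\rm ess}(A)\subset(0,\infty)$.*
2. *There is a finite-dimensional subspace $E$ with the following property. Whenever $T_1,T_2,\dots$ are nonexpansive mappings with a common fixed point and $T_1$ has bounded range, then for $E$-almost every $u$ the sequence (1.1) converges strongly for every $x_1$.*

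*Proof.* Lemma 3.1 and Theorem 4.1 show that (1) implies (2).

Conversely, let $\lambda\in\sigma_{\rm ess}(A)$ with $\lambda\le0$. Let $E$ be any finite-dimensional subspace and let $p$ be a unit vector. We construct mappings for which (1.1) fails to converge for every $x_1$ and every $u\in p+E$ with $\langle u,p\rangle>0$. These $u$ form a neighborhood of $p$ in $p+E$, so (2) fails.

The spectral subspace of each neighborhood of $\lambda$ is infinite-dimensional. We can therefore choose an orthonormal sequence $\{e_k\}$, orthogonal to $E$ and $p$, with $\|(A-\lambda I)e_k\|\le2^{-k}$. Put

$$w_k=e_k+2^{-k}p,\qquad D_j=\Big\{\sum_{k\ge j}a_kw_k:a_k\ge0,\ \sum_ka_k^2<\infty\Big\}.$$

The map $(a_k)\mapsto\sum a_kw_k$ is an isomorphic embedding of $\ell^2$. So the $D_j$ are decreasing closed convex cones with intersection $\{0\}$. Moreover,

$$\|(A-\lambda I)w_j\|\le2^{-j}(1+2\|A\|).\tag{5.1}$$

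Choose $2=N_1<N_2<\cdots$ with $\sum_{N_j\le n<N_{j+1}}\beta_n\ge2^j$. Let $B$ be the closed unit ball, and put

$$T_1=P_{D_1\cap B},\qquad T_i=P_{D_j}\quad(N_j\le i<N_{j+1}).$$

Then $C=\{0\}$.

Let $x\in B$ and $n<N_{j+1}$. All the points $U_{n,k}x$ lie in $B$, and $T_1=P_{D_1}$ on $B$. Thus $W_n$ agrees on $B$ with the W-mapping obtained by replacing $T_1$ with $P_{D_1}$. That mapping fixes $sw_j$ for all $s\ge0$. Squaring $\|W_nx-sw_j\|\le\|x-sw_j\|$ and letting $s\to\infty$, we get

$$\langle W_nx,w_j\rangle\ge\langle x,w_j\rangle.$$

Since $\langle y,w_j\rangle\ge0$ for all $y\in D_1$, we also have

$$\langle W_nx,w_j\rangle\ge(1-\alpha_1)\langle x,w_j\rangle.$$

Use the first inequality if $\langle x,w_j\rangle\ge0$, and the second otherwise. For $n$ so large that $(1-\lambda\beta_n)(1-\alpha_1)\le1$, this gives

$$(1-\lambda\beta_n)\langle W_nx,w_j\rangle\ge\langle x,w_j\rangle.\tag{5.2}$$

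Suppose that $\{x_n\}$ converges strongly. By Lemma 3.4, its limit is $0$, and so $W_nx_n\to0$. From (1.1),

$$\langle x_{n+1},w_j\rangle=(1-\lambda\beta_n)\langle W_nx_n,w_j\rangle+\beta_n\big(2^{-j}\langle u,p\rangle-\langle W_nx_n,(A-\lambda I)w_j\rangle\big).$$

For large $j$ and $N_j\le n<N_{j+1}$, inequalities (5.1) and (5.2) therefore yield

$$\langle x_{n+1}-x_n,w_j\rangle\ge2^{-j-1}\beta_n\langle u,p\rangle.$$

Summing over the block gives $\langle x_{N_{j+1}}-x_{N_j},w_j\rangle\ge\langle u,p\rangle/2>0$. This is impossible, because $x_n\to0$ and $\|w_j\|\le2$. □

**Remark.** The exceptional set cannot be omitted, even in the plane. Identify $\mathbb R^2$ with $\mathbb C$, and let $A=-I$ and $u=0$. Put $\omega(r)=r-1-\log r$. Let $T_1$ be the identity on the closed unit disc, and put

$$T_1(re^{i\theta})=e^{i(\theta+\omega(r))}\qquad(r>1).$$

This mapping is continuous, and outside the disc its derivative has norm $((1-1/r)^2+1/r^2)^{1/2}\le1$. So it is nonexpansive, with bounded range.

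Take $T_k=I$ for $k\ge2$, $\alpha_k=1/2$, $\beta_n=1/(3\sqrt n)$ and $x_1=1$. With $x_n=r_ne^{i\theta_n}$ and $r_n\ge1$, scheme (1.1) reads

$$x_{n+1}=\tfrac12(1+\beta_n)e^{i\theta_n}\big(r_n+e^{i\omega(r_n)}\big).$$

For $1\le r\le2$ we have $(r-1)^2/4\le\omega(r)\le(r-1)^2/2$, and so $r+\cos\omega(r)\ge2$. By induction, $1+\beta_n\le r_{n+1}\le2$. For $n\ge2$, it follows that

$$\frac12\ge\theta_{n+1}-\theta_n=\arg\big(r_n+e^{i\omega(r_n)}\big)\ge\frac{\sin\omega(r_n)}3\ge\frac{\beta_{n-1}^2}{24}.$$

Hence $\{x_n\}$ winds around the disc infinitely often and does not converge.

Finally, we apply Theorem 4.2 to (P).

**Theorem 5.2.** *Let $A$ be bounded and self-adjoint with $\sigma_{\rm ess}(A)\subset(0,\infty)$, and take $E,\gamma,\kappa$ from Lemma 3.1. Let $T_i$, $\alpha_i$ and $W_n$ be as in Section 3, and assume (4.1) with $\beta_n\le1/(\|A\|+\kappa)$. Let $Q=\{v\in E:\|v\|\le R\}$, where $R>0$. With $N_j$ and $v_j$ as in Theorem 4.2, define*

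$$x_{n+1}=\beta_nu_n+(I-\beta_nA)W_nx_n,\qquad u_n=u+\kappa(v_j-PW_nx_n)\quad(N_j\le n<N_{j+1}).$$

*If* (P) *has a unique solution $z$ and $\|Pz\|\le R$, then $x_n\to z$ and $u_n\to u$. If $\|x\|\le R$ on $C$, this hypothesis holds for $E$-almost every $u$.*

*Proof.* The scheme is (4.8) for $g(x)=\frac12\langle Ax,x\rangle$. Theorem 4.2 gives $x_n\to z$ and $v_j\to Pz$. Hence $W_nx_n\to z$ and $u_n\to u$. If $\|x\|\le R$ on $C$, then a solution exists by weak compactness and weak lower semicontinuity, and its projection lies in $Q$. By Lemma 3.2, it is unique for $E$-almost every $u$. □

**Remark.** If $\dim H<\infty$, every $g$ with $L$-Lipschitz gradient satisfies (H) with $E=H$, $\gamma=1$ and $\kappa=L+1$. So in Euclidean space, for any such $g$ and Lebesgue almost every $u$, every bounded sequence generated as in Theorem 4.1 converges to a stationary point.
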